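\documentclass[a4paper,12pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Cc}{\mathcal C}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Barrier Splitting without a Central Path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At a fixed barrier parameter $\mu$, barrier splitting converges to a central-path point if there is one. We determine what it does on a primal and dual feasible conic quadratic program that has none. For every cone, the iterate escapes at the rate $\sqrt k$, and its averages identify maximal facial reduction certificates. When the barrier is semialgebraic and the dual is strictly feasible, the degree $\nu$ of the barrier divides into two parts. A rational number $\lambda$, determined by the constraints and the barrier alone, drives the escape: the Moreau slack satisfies $\|v_k\|_R^2\sim2\lambda\mu k$. The remainder $\nu-\lambda$ is the degree of a new self-concordant barrier on the feasible set, and the primal iterates converge to a point on its central path. A single factorisation therefore identifies the minimal face in the limit, whatever the singularity degree. For linear constraints, $\lambda$ counts implicit equalities. For semidefinite constraints it can be fractional, and the limit can differ from the central point obtained by facial reduction.
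\end{abstract}

\begingroup\small\tableofcontents\endgroup

\section{Introduction}

We study the conic quadratic program
\begin{equation}
 \begin{aligned}
 \min_x\quad &f(x):=\tfrac12x^\top Px+q^\top x\\
 \text{subject to}\quad &Ax+s=b,\quad s\in K,
 \end{aligned}
 \tag{P}\label{eq:P}
\end{equation}
with $P\succeq0$ and $K\subset\R^m$ a proper convex cone. Let $F$ be a logarithmically homogeneous self-concordant barrier for $K$, of degree $\nu$.

Berk Pereira and Goulart~\cite{source} encode the slack and multiplier of \eqref{eq:P} in one unconstrained vector, the \emph{Moreau slack} $v$. Central-path points become roots of a residual in $(x,v)$. Applying Douglas--Rachford splitting to this residual at fixed $\mu>0$ gives \emph{barrier splitting}, which needs only one factorisation and converges whenever a root exists. Related iterations form the inner loops of ABIP~\cite{abip} and of a barrier primal--dual hybrid gradient method~\cite{zhou}.

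A root exists only if both \eqref{eq:P} and its dual are strictly feasible. This fails as soon as an equality is written as two inequalities, and it fails for structural reasons in many semidefinite relaxations~\cite{dw}. Such a problem may still have a KKT point, so that projection splitting converges while barrier splitting has nothing to converge to. Where does the Moreau slack then go, and does the recovered slack still solve anything?

Our main result answers both questions exactly. Suppose that \eqref{eq:P} is feasible but not strictly feasible, and that the dual is strictly feasible, as it is whenever $P\succ0$ or the feasible set is bounded. Suppose also that $e^{-F}$ is semialgebraic, which covers the usual barriers for symmetric and hyperbolicity cones. Let $R$ be the splitting metric, and let $\beta=1$ for the ordinary correction in $v$ and $\beta=2$ for the doubled correction of~\cite{source}. Then
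\[
 \boxed{\frac{\|v_k\|_R^2}{k}\to2\beta\lambda\mu,\qquad
 x_k\to x_\infty\in\arg\min\,(f+\mu F_\infty).}
\]
The number $\lambda\in[1,\nu]$ is rational. It does not depend on the objective, the metrics, $\mu$, $\beta$ or the starting point. The function $F_\infty$ is a self-concordant barrier of degree $\nu-\lambda$ on the relative interior of the feasible set. Meanwhile $-Rv_k/\sqrt k$ converges to a maximal certificate for facial reduction~\cite{bw}. The rate $\sqrt k$, and the identification of faces by averaged iterates, hold for every cone and barrier.

Earlier analyses of divergent splitting concern $\mu=0$. Banjac et al.~\cite{banjac} extract infeasibility certificates from a linear drift, and Liu, Ryu and Yin~\cite{lry} use divergence to classify pathological programs. Neither treats the slower escape caused by a barrier. Permenter, Friberg and Andersen~\cite{pfa} obtain facial reduction certificates from the central path of a self-dual embedding. Louren\c co, Muramatsu and Tsuchiya~\cite{lmt} remark that the underlying relative-interior property is not known for other algorithms, such as augmented Lagrangian methods.

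The closest work is that of Sremac, Woerdeman and Wolkowicz. They show that the analytic centres of shrinking enlargements of a bounded spectrahedron converge to its relative interior~\cite{sww1}, and that all vanishing eigenvalues along this path decay at the fastest rate exactly when the singularity degree is at most one~\cite{sww2}. Their path is defined by solving an optimisation problem for each value of a perturbation parameter. We obtain these properties for the actual iterates of a stationary method, allow general objectives and cones, and characterise the limit at every singularity degree. The sphere identity of Cummins, Santamaria and O'Donoghue~\cite{cso}, in which a squared norm equals a barrier degree, is a static relative of our growth law. One of our tools, the approximation of a recursion by a sum of fractional powers, is an idea of Bewley and Kohlberg~\cite{bk}.

Section~\ref{sec:escape} proves the square-root law for arbitrary cones. Section~\ref{sec:exact} identifies $\lambda$ and $F_\infty$. Section~\ref{sec:consequences} interprets them for linear and semidefinite constraints.

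\subsection{Notation}

We write $\|z\|_Q^2=z^\top Qz$ for $Q\succeq0$, and $z\preceq_Ks$ for $s-z\in K$. The dual cone is $K^*$, the feasible set is $X=\{x:b-Ax\in K\}$, and $\ri$ denotes relative interior. The local norm of the barrier is $\|z\|_s=\|z\|_{\nabla^2F(s)}$. The letters $c,C,\eta$ denote positive constants, independent of $k$ and $t$, which may change between occurrences.

We call $F$ a \emph{semialgebraic barrier} if $e^{-F}$ is a semialgebraic function. For large $t$, a semialgebraic function of $t$ has a convergent expansion in decreasing rational powers of $t$, which may be differentiated termwise~\cite{vddm}. In particular, a bounded one converges and has derivative $O(t^{-1-\eta})$.

\section{Splitting when the residual has no root}
\label{sec:escape}

\subsection{The iteration and the obstruction}

We assume throughout that $\ker P\cap\ker A=\{0\}$ and that the primal and dual problems are feasible. Thus there are points with
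\begin{equation}
 Ax^\circ+s^\circ=b,\quad s^\circ\in K,\qquad
 P\xi^\circ+q+A^\top y^\circ=0,\quad y^\circ\in K^*.
 \label{eq:feasible}
\end{equation}
We assume neither attainment nor a zero duality gap.

Fix $\mu>0$, metrics $M,R\succ0$ and $\beta\in(0,2]$. Each $v\in\R^m$ determines a unique pair
\begin{equation}
 s\in\inte K,\qquad y=-\mu\nabla F(s),\qquad v=s-R^{-1}y.
 \label{eq:recovery}
\end{equation}
Since $s$ is the proximal point of $\mu F$ at $v$ in the metric $R$, both $s$ and $y$ are Lipschitz in $v$. One step maps $u=(x,v)$ to $Tu=(x^+,v^+)=(x+\Delta x,v+\beta\Delta v)$, where
\begin{equation}
 Ax^++s+\Delta v=b,\qquad
 Px^++q+A^\top(y-R\Delta v)+M\Delta x=0.
 \label{eq:step}
\end{equation}
This is the splitting system of~\cite[Sec.~3.2]{source}, rearranged. Fixed points of $T$ encode central-path points, and we call them \emph{roots}. We write $u_k=T^ku_0$ and measure $u$ in the metric $W=\diag(\beta M,R)$.

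The obstruction to a root is the cone of facial reduction certificates,
\begin{equation}
 \Cc=\left\{(h,d):\
 \begin{aligned}
 &-Ah\in K,&&Ph=0,&&q^\top h=0,\\
 &d\in K^*,&&A^\top d=0,&&b^\top d=0
 \end{aligned}\right\}.
\end{equation}
By separation, the primal is strictly feasible exactly when $d=0$ throughout $\Cc$, and the dual exactly when $h=0$ throughout $\Cc$. If $\Cc=\{0\}$, take $y^\circ\in\inte K^*$. On $Ax+s=b$, the function $f+\mu F$ differs by a constant from $\tfrac12\|x-\xi^\circ\|_P^2+\ip{y^\circ}{s}+\mu F(s)$. It has compact level sets there, so a root exists. Hence the absence of a root implies $\Cc\ne\{0\}$. We call the elements of $\ri\Cc$ \emph{maximal} certificates.

\subsection{Three estimates}

We use the following standard facts~\cite{nn,nesterov}. The barrier is nonincreasing in the order $\preceq_K$, and $F(\theta s)=F(s)-\nu\log\theta$. The ellipsoid $\{s+z:\|z\|_s<1\}$ lies in $\inte K$, and $\|z\|_s\le-\ip{\nabla F(s)}{z}$ for $z\in K$. The conjugate barrier has the same properties on $K^*$ and exchanges the roles of $s$ and $y$. Every pair \eqref{eq:recovery} therefore satisfies $\ip sy=\nu\mu$ and
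\begin{equation}
 \mu z\preceq_K\ip zy\,s\quad(z\in K),\qquad
 \mu d\preceq_{K^*}\ip ds\,y\quad(d\in K^*).
 \label{eq:dominate}
\end{equation}
Because $K$ is pointed, the ellipsoid inclusion gives $\nabla^2F(s)\succeq cI/\|s\|^2$, and likewise for the conjugate. Two pairs \eqref{eq:recovery} of norm at most $\rho$, with differences $\delta s,\delta y$, thus satisfy
\begin{equation}
 -\ip{\delta s}{\delta y}\ge\frac c{\rho^2}\bigl(\|\delta s\|^2+\|\delta y\|^2\bigr).
 \label{eq:strong}
\end{equation}
Self-concordance also gives
\begin{equation}
 -\ip{\delta s}{\delta y}\ge\mu\,\frac{\|\delta s\|_s^2}{1+\|\delta s\|_s}.
 \label{eq:local}
\end{equation}

\begin{proposition}[Contraction, growth and drift]
\label{prop:estimates}
\leavevmode
\begin{enumerate}
\item[(a)] There is $c>0$ such that, for all $\rho\ge1$ and $\|u\|_W,\|u'\|_W\le\rho$,
\[
 \|Tu-Tu'\|_W\le(1-c/\rho^2)\|u-u'\|_W.
\]
\item[(b)] Put $u^\circ=(x^\circ,s^\circ-R^{-1}y^\circ)$ and $g=\ip{s^\circ}{y^\circ}+\tfrac12\|x^\circ-\xi^\circ\|_P^2$. Then
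\[
 \frac{\|Tu-u^\circ\|_W^2-\|u-u^\circ\|_W^2}{2\beta}
 +\ip s{y^\circ}+\ip{s^\circ}y+\tfrac12\|x^+-x^\circ\|_P^2\le\nu\mu+g.
\]
\item[(c)] For $(h,d)\in\Cc$, put $\omega(h,d)=(h,-Ah-R^{-1}d)$. Then
\[
 \omega(h,d)^\top W(Tu-u)=\beta\bigl(\ip{-Ah}y+\ip ds\bigr).
\]
\end{enumerate}
\end{proposition}

\emph{Proof.} Let $\delta$ denote the difference between the quantities in two steps. Expanding squares and using $\delta v=\delta s-R^{-1}\delta y$ gives
\begin{equation}
 \frac{\|\delta u^+\|_W^2-\|\delta u\|_W^2}{2\beta}
 =\ip{\delta s}{\delta y}-\Lambda-\tfrac12\|\delta\Delta x\|_M^2
 -\bigl(1-\tfrac\beta2\bigr)\|\delta\Delta v\|_R^2,
 \label{eq:identity}
\end{equation}
where $\Lambda=\ip{\delta s+\delta\Delta v}{\delta y-R\,\delta\Delta v}-\ip{\delta x^+}{M\delta\Delta x}$.

By \eqref{eq:step}, $\Lambda=\|\delta x^+\|_P^2\ge0$. Eliminating $\Delta v$ from \eqref{eq:step} gives
\[
 (P+A^\top RA)\,\delta x^+=-M\delta\Delta x-A^\top(\delta y+R\,\delta s).
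\]
The matrix on the left is positive definite, so $\|\delta u\|_W\le C(\|\delta s\|+\|\delta y\|+\|\delta\Delta x\|)$. Together with \eqref{eq:strong} and \eqref{eq:identity}, this proves (a).

Identity \eqref{eq:identity} is purely algebraic, so it remains valid if the second step is replaced by $(x^\circ,s^\circ,y^\circ)$ with zero corrections. In that case
\[
 \Lambda=\ip{x^+-x^\circ}{P(x^+-\xi^\circ)}
 \ge\tfrac12\|x^+-x^\circ\|_P^2-\tfrac12\|x^\circ-\xi^\circ\|_P^2.
\]
Expanding $\ip{s-s^\circ}{y-y^\circ}$ proves (b). For (c), pair the two equations of \eqref{eq:step} with $d$ and $h$, respectively. \hfill$\square$

\subsection{Square-root escape}

Define the averages
\[
 \bar x_k=\frac1k\sum_{j<k}x_{j+1},\qquad
 \bar s_k=\frac1k\sum_{j<k}s_j,\qquad
 \bar y_k=\frac1k\sum_{j<k}y_j.
\]

\begin{proposition}[Convergence or escape]
\label{prop:escape}
If a root exists, $u_k$ converges to it linearly. Otherwise
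\[
 \|u_k\|_W=\Theta(\sqrt k),
\]
and every cluster point of the bounded sequence $(\bar x_k,\bar y_k)/\sqrt k$ lies in $\ri\Cc$. If the dual is strictly feasible, then $\bar x_k$ is bounded and all its cluster points lie in $\ri X$.
\end{proposition}

\emph{Proof.} We use parts (a)--(c) of Proposition~\ref{prop:estimates}. If there is a root, (a) first bounds the orbit and then gives linear convergence.

In all cases, summing (b) shows that $u_k$, $s_k$ and $y_k$ are $O(\sqrt k)$, and that
\begin{equation}
 \ip{\bar s_k}{y^\circ}+\ip{s^\circ}{\bar y_k}+\tfrac12\|\bar x_k-x^\circ\|_P^2=O(1).
 \label{eq:averaged}
\end{equation}
Each term on the left is nonnegative. Averaging \eqref{eq:step} makes the corrections telescope, so
\begin{equation}
 A\bar x_k+\bar s_k-b=O(k^{-1/2}),\qquad
 P\bar x_k+q+A^\top\bar y_k=O(k^{-1/2}).
 \label{eq:avres}
\end{equation}
By the inequality between arithmetic and harmonic means, \eqref{eq:dominate} also holds for $(\bar s_k,\bar y_k)$.

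Suppose there is no root, and fix a nonzero $(h',d')\in\ri\Cc$. Either $Ah'\ne0$ or $d'\ne0$. By \eqref{eq:dominate} and pointedness,
\[
 \ip{-Ah'}{y_j}+\ip{d'}{s_j}\ge\frac c{\|s_j\|+\|y_j\|}\ge\frac c{\sqrt{j+1}}.
\]
Summing (c) gives $\|u_k-u_0\|_W\ge c\sqrt k$. The same sum and the upper bound on $u_k$ give
\begin{equation}
 \ip{-Ah'}{\bar y_k}+\ip{d'}{\bar s_k}=O(k^{-1/2}).
 \label{eq:avcert}
\end{equation}

Let $(h,d)$ be a cluster point of $(\bar x_k,\bar y_k)/\sqrt k$. Then $d\in K^*$, and \eqref{eq:avres} gives $\bar s_k/\sqrt k\to-Ah\in K$ along the subsequence and $Ph+A^\top d=0$. From \eqref{eq:averaged} we obtain $Ph=0$, $b^\top d=\ip{s^\circ}d=0$ and $q^\top h=\ip{-Ah}{y^\circ}=0$. Hence $(h,d)\in\Cc$. Inserting \eqref{eq:avcert} in the averaged form of \eqref{eq:dominate} shows that $(h,d)-c(h',d')\in\Cc$. Thus $(h,d)\in\ri\Cc$.

Finally, take $y^\circ\in\inte K^*$ and $x^\circ\in\ri X$. By \eqref{eq:averaged} and \eqref{eq:avres}, $\bar s_k$, $A\bar x_k$ and $P\bar x_k$ are bounded, and hence so is $\bar x_k$. Since $\ip{s^\circ}{\bar y_k}$ is bounded, $cs^\circ\preceq_K\bar s_k$ for some $c\in(0,1)$. Any cluster point $x$ therefore satisfies $(x-cx^\circ)/(1-c)\in X$, which implies $x\in\ri X$. \hfill$\square$

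The slack of a point in $\ri X$ lies in the relative interior of the smallest face of $K$ containing all feasible slacks. Choosing $P=I$ makes the dual strictly feasible, so Proposition~\ref{prop:escape} identifies this face for any feasible conic system.

\section{An exact rate and a hidden central path}
\label{sec:exact}

In this section $F$ is a semialgebraic barrier and there is no root. Then $\nabla F$, and hence $T$, is semialgebraic.

\subsection{Following a semialgebraic curve}

To pass from averages to individual iterates, we compare the orbit with a curve. The next proposition is an auxiliary result of the kind proved by Bewley and Kohlberg for stochastic games~\cite{bk}. We include a proof in the generality needed here.

\begin{proposition}[Approximate orbits]
\label{prop:curve}
Let $T$ be a semialgebraic nonexpansive map of a Euclidean space. There is a semialgebraic curve $\zeta(t)=O(t)$ with $T\zeta-\zeta=\zeta'+O(1/t)$ as $t\to\infty$.
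\end{proposition}

\emph{Proof.} The map $N=I-T$ is continuous and monotone. Its resolvent $J_t(p)=(I+tN)^{-1}(p)$ is nonexpansive in $p$ and semialgebraic in $(t,p)$. For a semialgebraic curve $z$, put $E(z)=J_t(z-tz')-z$, so that
\begin{equation}
 tN\bigl(z+E(z)\bigr)+tz'+E(z)=0.
 \label{eq:defect}
\end{equation}
It suffices to find $z=O(t)$ with $E(z)$ bounded, since we may then take $\zeta=z+E(z)$.

\emph{Construction.} Start with $z_0=0$, for which $E(z_0)=O(t)$. If $E=E(z_i)$ is unbounded, then $\|E\|=\Theta(t^\gamma)$ for a rational $\gamma\in(0,1]$. Let $e(t)$ be the unique solution of
\[
 tN(z_i+e)+tz_i'+\gamma e=0.
\]
Comparison with \eqref{eq:defect} gives $\ip{\gamma e-E}{e-E}\le0$, and therefore $\|E\|\le\|e\|\le\|E\|/\gamma$. Since $e$ is semialgebraic, $e=at^\gamma+o(t^\gamma)$ with $a\ne0$. Set $\gamma_{i+1}=\gamma$, $a_{i+1}=a$ and $z_{i+1}=z_i+at^\gamma$. We have
\[
 z_i+e=J_t\bigl(z_i-tz_i'+(1-\gamma)e\bigr),
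\]
so nonexpansiveness gives $E(z_{i+1})=o(t^\gamma)$. The exponents thus decrease strictly.

\emph{Termination.} Suppose the construction never stops. The additive group $\Gamma_i$ generated by $1,\gamma_1,\dots,\gamma_i$ is discrete. Hence $\gamma_{i+1}\notin\Gamma_i$ for infinitely many $i$.

Fix a coordinate $\ell$ and a nonzero polynomial $Q$ with $Q(t,p,J_t(p)_\ell)=0$ for all $t>0$ and $p$. Put
\[
 g_j=\bigl((1-\gamma_j)a_j,\,(a_j)_\ell\bigr),\qquad
 w_i=\sum_{j\le i}g_jt^{\gamma_j}=\bigl(z_i-tz_i',\,(z_i)_\ell\bigr).
\]
Let $Q_i(Z)\not\equiv0$ be the coefficient of the highest power of $t$ in $Q(t,w_i+t^{\gamma_{i+1}}Z)$. Let $\theta_{i,n}\in\Gamma_i\cup\{-\infty\}$ be the highest exponent of $t$ in the part of $Q(t,w_i+Z)$ that has degree $n$ in $Z$. The degrees occurring in $Q_i$ are exactly the maximisers of $\theta_{i,n}+n\gamma_{i+1}$.

Likewise, the degrees occurring in $Q_i(g_{i+1}+Z)$ maximise $\theta_{i+1,n}+n\gamma_{i+1}$, and those in $Q_{i+1}$ maximise $\theta_{i+1,n}+n\gamma_{i+2}$. Since $\gamma_{i+2}<\gamma_{i+1}$,
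\[
 \deg Q_{i+1}\le\text{lowest degree in }Q_i(g_{i+1}+Z)\le\deg Q_i.
\]
The degrees eventually equal some $n$. From then on $Q_i(Z)=H_i(Z-g_{i+1})$, with $H_i$ homogeneous of degree $n$.

Choose $i$ this large for every $\ell$, and with $\gamma=\gamma_{i+1}\notin\Gamma_i$. The degrees $n$ and $n-1$ cannot both occur in $Q_i$. Hence the derivative of $H_i$ along $g_{i+1}$ vanishes, and $Q_i$ is invariant under translation along $g_{i+1}$.

The limit
\[
 \bar J(p)=\lim_{t\to\infty}t^{-\gamma}\bigl[J_t(z_i-tz_i'+t^\gamma p)-z_i\bigr]
\]
exists because the expression is bounded and semialgebraic in $t$. The map $\bar J$ is nonexpansive and satisfies $Q_i(p,\bar J(p)_\ell)=0$. Choose $p$ so that $Q_i(p,\cdot)\not\equiv0$ for every $\ell$, and write $a=a_{i+1}$. By translation invariance, the continuous function
\[
 \sigma\mapsto\bar J\bigl(p+\sigma(1-\gamma)a\bigr)_\ell-\sigma a_\ell
\]
takes its values among the finitely many zeros of $Q_i(p,\cdot)$. It is therefore constant. Thus $\bar J(p+(1-\gamma)a)-\bar J(p)=a$, which contradicts nonexpansiveness. \hfill$\square$

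Barrier curvature lets us improve this approximation until its error tends to zero, even for the doubled iteration.

\begin{proposition}[A common escape curve]
\label{prop:limit}
There are a semialgebraic curve $\hat u(t)$ and a maximal certificate $(h,d)\in\ri\Cc$ such that, from every starting point,
\[
 u_k-\hat u(k)\to0,\qquad
 \frac{(x_k,y_k)}{\sqrt k}\to(h,d),\qquad
 \frac{u_k}{\sqrt k}\to w:=\omega(h,d).
\]
Writing $\hat x,\hat s,\hat y$ for the variables recovered from $\hat u$, we also have
\begin{equation}
 T\hat u-\hat u=\frac{w+o(1)}{2\sqrt t},\qquad
 (1-o(1))\,\hat s(k)\preceq_Ks_k\preceq_K(1+o(1))\,\hat s(k).
 \label{eq:track}
\end{equation}
\end{proposition}

\emph{Proof.} The curve of Proposition~\ref{prop:curve} satisfies $T\zeta(k)-\zeta(k+1)=O(1/k)$. Nonexpansiveness gives $u_k-\zeta(k)=O(\log k)$. By Proposition~\ref{prop:escape}, $\zeta=w\sqrt t+o(\sqrt t)$ for some $w\ne0$.

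The map $u\mapsto Tu-\zeta'(t)$ moves $\zeta(t)$ by at most $C/t$. By Proposition~\ref{prop:estimates}(a), it contracts by a factor $1-c/t$ within distance $\sqrt t$ of $\zeta(t)$. For large $t$ it therefore has a fixed point $\hat u(t)$ within distance $C/c$ of $\zeta(t)$. By (a) again, this is its only fixed point, so $\hat u$ is semialgebraic. The equation $T\hat u-\hat u=\zeta'$ gives the first part of \eqref{eq:track}.

Since $\hat u-\zeta$ is bounded, $\hat u'-\zeta'=O(t^{-1-\eta})$. Also $\hat u''=O(t^{-3/2})$. Hence, for large $k$,
\[
 \|u_{k+1}-\hat u(k+1)\|_W\le(1-c/k)\|u_k-\hat u(k)\|_W+O(k^{-1-\eta}),
\]
and so $u_k-\hat u(k)\to0$. The differences $s_k-\hat s(k)$ and $y_k-\hat y(k)$ tend to zero as well. By \eqref{eq:local}, $\|s_k-\hat s(k)\|_{\hat s(k)}\to0$, which gives the second part of \eqref{eq:track}.

The bounded semialgebraic curve $(\hat x,\hat y)/\sqrt t$ has a limit $(h,d)$. The scaled averages then converge to $\tfrac23(h,d)$, so $(h,d)\in\ri\Cc$ by Proposition~\ref{prop:escape}. Finally, \eqref{eq:step} gives $\hat s/\sqrt t\to-Ah$, whence $w=\omega(h,d)$. \hfill$\square$

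\subsection{Dividing the degree of the barrier}

For the rest of this section the dual is strictly feasible. The missing root is then caused by the primal constraints alone, and $h=0$.

\begin{proposition}[Exact growth law]
\label{prop:lambda}
There is a rational $\lambda\in[1,\nu]$, depending only on $(A,b,F)$, such that for every $\rho>\min_{x\in X}\|x\|$,
\begin{equation}
 \min\bigl\{F(s):\|Ax+s-b\|\le\varepsilon,\ \|x\|\le\rho\bigr\}
 =\lambda\log\frac1\varepsilon+O(1)\qquad(\varepsilon\downarrow0).
 \label{eq:lambda}
\end{equation}
The iterates $(x_k,s_k)$ converge to a pair $(x_\infty,s_\infty)$, independent of $u_0$, with $x_\infty\in\ri X$. Moreover,
\begin{equation}
 \boxed{\frac{\|v_k\|_R^2}{2\beta k}\to\lambda\mu,\qquad
 \ip{s_\infty}{y_k}\to(\nu-\lambda)\mu,}
 \label{eq:split}
\end{equation}
and $f(x_\infty)-\inf_Xf\le(\nu-\lambda)\mu$.
\end{proposition}

\emph{Proof.} If $\hat x$ were unbounded, it would be asymptotic to a nonzero vector times a positive power of $t$, and $\bar x_k$ would be unbounded. Hence $\hat x$ converges, and $x_k$ and $\bar x_k$ have the same limit $x_\infty$. Proposition~\ref{prop:escape} places it in $\ri X$.

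Define $\lambda=\|d\|_{R^{-1}}^2/(2\beta\mu)>0$. Since $v_k/\sqrt k\to-R^{-1}d$, the first limit in \eqref{eq:split} holds. By \eqref{eq:step} and \eqref{eq:track}, the residuals along the curve are
\begin{equation}
 \hat r_p:=A\hat x+\hat s-b=\frac{R^{-1}d+o(1)}{2\beta\sqrt t},\qquad
 \hat r_d:=\nabla f(\hat x)+A^\top\hat y=O(t^{-1/2}).
 \label{eq:curveres}
\end{equation}
In particular $\hat s\to s_\infty=b-Ax_\infty$, $A^\top\hat y$ is bounded, and $\ip{\hat y}{\hat r_p}\to\lambda\mu$.

For any $(x,s)$ with residual $r_p=Ax+s-b$,
\begin{equation}
 \ip{\hat y}{s-\hat s}=\ip{\hat y}{r_p-\hat r_p}+\ip{\nabla f(\hat x)-\hat r_d}{x-\hat x}.
 \label{eq:pairing}
\end{equation}
If $(x,s)$ is feasible, letting $t\to\infty$ gives
\begin{equation}
 0\le\lim\ip{\hat y}s=(\nu-\lambda)\mu+\ip{\nabla f(x_\infty)}{x-x_\infty}.
 \label{eq:gap}
\end{equation}
Convexity of $f$ yields the objective bound. Taking $x=x_\infty$ yields $\lambda\le\nu$ and the second limit in \eqref{eq:split}. Also $\sqrt t\,\ip d{\hat s}=\sqrt t\,\ip d{\hat r_p}\to\lambda\mu$. Thus \eqref{eq:dominate} gives $d\preceq_{K^*}\lambda d$ in the limit, so $\lambda\ge1$.

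Differentiating along the curve and using \eqref{eq:curveres},
\[
 \mu\frac{\mathrm d}{\mathrm dt}F(\hat s)
 =-\ip{\hat y}{\hat r_p'}+\ip{A^\top\hat y}{\hat x'}
 =\frac{\lambda\mu}{2t}+O(t^{-1-\eta}).
\]
Consequently
\begin{equation}
 F(\hat s(t))-\tfrac\lambda2\log t\quad\text{has a finite limit.}
 \label{eq:Fgrowth}
\end{equation}
Since $e^{-F(\hat s(t))}$ is semialgebraic, $\lambda$ is rational.

It remains to prove \eqref{eq:lambda}, which shows that $\lambda$ depends only on $(A,b,F)$. By \eqref{eq:pairing} and \eqref{eq:dominate},
\begin{equation}
 s\in K,\quad x=O(1),\quad r_p=O(t^{-1/2})
 \quad\Longrightarrow\quad s\preceq_KC\hat s(t).
 \label{eq:maximal}
\end{equation}
With $t=\varepsilon^{-2}$, the minimum in \eqref{eq:lambda} is therefore at least $F(\hat s)-\nu\log C$. Conversely, choose $x^\circ\in X$ with $\|x^\circ\|<\rho$. For a small fixed $\theta>0$ and large $t$, the point $\theta(\hat x,\hat s)+(1-\theta)(x^\circ,s^\circ)$ is admissible in \eqref{eq:lambda}. Its barrier value is at most $F(\hat s)-\nu\log\theta$. Now apply \eqref{eq:Fgrowth}. \hfill$\square$

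\paragraph{Interpreting the two limits.}
Every iterate has $\ip{s_k}{y_k}=\nu\mu$. In the limit, $\lambda\mu$ of this amount comes from the vanishing infeasibility paired with the diverging multiplier, and it feeds the growth of $v_k$. Only $(\nu-\lambda)\mu$ remains as a duality gap. A central point for a barrier of degree $\nu-\lambda$ would obey the same objective bound, and we next show that $x_\infty$ is such a point.

\subsection{The renormalised barrier}

The barrier $F(b-Ax)$ is identically $+\infty$. We smooth it and subtract its divergent part:
\begin{equation}
 F_\tau(x)=\min_s\Bigl\{F(s)+\tfrac\tau2\|Ax+s-b\|_R^2\Bigr\}-\tfrac\lambda2\log\tau.
 \label{eq:Ftau}
\end{equation}

\begin{proposition}[The hidden central path]
\label{prop:barrier}
Suppose $A$ has full column rank. As $\tau\to\infty$, $F_\tau$ epi-converges to a closed convex function $F_\infty$, which depends only on $(A,b,F,R)$ and has the following properties.
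\begin{enumerate}
\item[(a)] For every objective with a strictly feasible dual, and all $\mu,\beta,M$, the limit $x_\infty$ minimises $f+\mu F_\infty$.
\item[(b)] The domain of $F_\infty$ is $\ri X$, and $F_\infty\to+\infty$ at the relative boundary.
\item[(c)] On $\ri X$, $F_\infty$ is $C^2$ with locally Lipschitz Hessian. Its restriction $\varphi$ to any segment satisfies $|\varphi'''|\le2(\varphi'')^{3/2}$ almost everywhere.
\item[(d)] Unless $X$ is a single point, $\lambda<\nu$ and $\exp(-F_\infty/(\nu-\lambda))$ is concave on $\ri X$.
\end{enumerate}
\end{proposition}

Properties (b)--(d) define a self-concordant barrier of degree $\nu-\lambda$, with the third derivative understood almost everywhere.

\medskip
\emph{Proof.} \emph{Existence and (a).} Put $\tau=2\beta t/\mu$ and define
\begin{align*}
 \Psi_t(x,s)&=f(x)+\mu F(s)+\beta t\|Ax+s-b\|_R^2-\tfrac{\lambda\mu}2\log\tau,\\
 V_t(s)&=F(s)-F(\hat s)-\ip{\nabla F(\hat s)}{s-\hat s}\ge0,\\
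 U_t(r_p)&=\beta t\,\bigl\|r_p-R^{-1}\hat y/(2\beta t)\bigr\|_R^2\ge0.
\end{align*}
Then $f+\mu F_\tau=\min_s\Psi_t(\cdot,s)$. Using \eqref{eq:pairing} and convexity of $f$, and completing the square, we obtain
\begin{equation}
 \Psi_t(x,s)\ge\Psi_t(\hat x,\hat s)-U_t(\hat r_p)+\ip{\hat r_d}{x-\hat x}+\mu V_t(s)+U_t(r_p).
 \label{eq:lower}
\end{equation}
By \eqref{eq:curveres} and \eqref{eq:Fgrowth}, $\hat r_d\to0$, $U_t(\hat r_p)\to0$, and $\Psi_t(\hat x,\hat s)$ has a finite limit $L$.

Every sequence $\tau\to\infty$ has a subsequence along which $F_\tau$ epi-converges to some extended-valued function $G$~\cite[Thm.~7.6]{rw}. By \eqref{eq:lower}, $f+\mu G\ge L$. Since $\hat x\to x_\infty$, equality holds at $x_\infty$. Thus $G$ is proper, closed and convex, and $\min(f+\mu G)=L$ whichever subsequence was chosen.

By Proposition~\ref{prop:lambda}, $F_\tau$ does not depend on $f$ or $\mu$. We may therefore apply this conclusion to $f=\tfrac12\|\cdot-a\|^2$ for every $a$. All possible limits $G$ then have the same Moreau envelope, so they coincide. This proves convergence and (a).

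\emph{Proof of (b).} Suppose $F_\infty(x)<\infty$. Take $x_\tau\to x$ with $F_\tau(x_\tau)$ bounded, and let $s_\tau$ attain the minimum in \eqref{eq:Ftau}. By \eqref{eq:lower}, the corresponding values of $U_t$ and $V_t$ are bounded. The bound on $U_t$ gives $s_\tau\to b-Ax$.

If the line $\hat s+\theta(s_\tau-\hat s)$ leaves $\inte K$ at $\theta_0>1$, the ellipsoid inclusion bounds the second derivative of $F$ along it below by $(\theta_0-\theta)^{-2}$. Integrating,
\[
 V_t(s_\tau)\ge-\log(1-1/\theta_0)-1/\theta_0.
\]
Hence $\theta_0\ge1+c$, and $(1+c)s_\tau-c\hat s\in K$. In the limit $(1+c)x-cx_\infty\in X$. As $x_\infty\in\ri X$, it follows that $x\in\ri X$.

Conversely, let $a\in X$ and $f=\tfrac12\|\cdot-a\|^2$. The corresponding $x_\infty$ lies in $\dom F_\infty$ and satisfies
\begin{equation}
 \tfrac12\|x_\infty-a\|^2\le(\nu-\lambda)\mu.
 \label{eq:dense}
\end{equation}
Letting $\mu\downarrow0$ shows that the convex set $\dom F_\infty$ is dense in $X$, so it contains $\ri X$. Lower semicontinuity gives the behaviour at the boundary.

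\emph{Proof of (c).} Let $\mathcal E$ be the affine hull of $X$. For $\xi\in\mathcal E$, put
\[
 G_\tau(\xi)=\min\{F_\tau(x):x-\xi\perp\mathcal E\}.
\]
This is a partial minimum of $F(s)+\tfrac\tau2\|Ax+s-b\|_R^2$, a self-concordant function with positive definite Hessian. Its recession directions $(h,z)$ have $z=-Ah\in K$, so $h$ is parallel to $\mathcal E$. The partial minimum is therefore attained, and $G_\tau$ is self-concordant~\cite[Sec.~5.1]{nesterov}.

The functions $G_\tau$ epi-converge to $F_\infty$ on $\mathcal E$. The upper bound follows by projecting a recovery sequence onto $\mathcal E$. For the lower bound, let $\xi_\tau\to\xi$ with $G_\tau(\xi_\tau)$ bounded above, and let $x_\tau$ be the minimisers. If they were unbounded, convex combinations with $\hat x$ would produce a point $x_\infty+h\in\dom F_\infty$ with $h$ a unit normal to $\mathcal E$, contrary to (b). They are thus bounded. Their cluster points lie in $\dom F_\infty\subset\mathcal E$ and so equal $\xi$, which gives the lower bound.

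By convexity, $G_\tau\to F_\infty$ locally uniformly on $\ri X$~\cite[Thm.~7.17]{rw}, with locally bounded gradients. A self-concordant function exceeds its linearisation by at least $\sigma-\log(1+\sigma)$ at local distance $\sigma$. The Hessians of $G_\tau$ are therefore locally bounded, uniformly for large $\tau$, and so are the third derivatives. By the Arzel\`a--Ascoli theorem, the convergence holds locally in $C^2$. The integrated inequality $|\varphi''(\sigma_2)-\varphi''(\sigma_1)|\le2\int_{\sigma_1}^{\sigma_2}(\varphi'')^{3/2}$ passes to the limit, proving (c).

\emph{Proof of (d).} If $\lambda=\nu$, then \eqref{eq:dense} gives $X=\ri X$. As $X$ is closed and contains no line, it is a point. Suppose now that $\lambda<\nu$.

Let $(\theta_1,\theta_2)$ and $(\pi_1,\pi_2)$ be positive probability vectors, and put $\kappa_i=\theta_i/\pi_i$. Write a combination of slacks as $\sum\theta_is_i=\sum\pi_i(\kappa_is_i)$, and do the same for their residuals. Convexity and logarithmic homogeneity give
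\[
 F_\tau\Bigl(\sum_i\theta_ix_i\Bigr)\le
 \sum_i\pi_i\bigl[F_{\kappa_i^2\tau}(x_i)-(\nu-\lambda)\log\kappa_i\bigr].
\]
Using recovery sequences for $x_1,x_2\in\ri X$, we obtain the same inequality with $F_\infty$ on both sides. Put $\phi=\exp(-F_\infty/(\nu-\lambda))$ and choose $\pi_i$ proportional to $\theta_i\phi(x_i)$. The right-hand side becomes $-(\nu-\lambda)\log\sum_i\theta_i\phi(x_i)$. Hence $\phi$ is concave. \hfill$\square$

\section{Consequences for degenerate problems}
\label{sec:consequences}

We now ask what the observed growth says about the constraints, how the limit compares with facial reduction, and whether the barrier interferes with infeasibility detection.

\subsection{What does the growth constant count?}

On the orthant the constant is an integer, even when both problems lack strict feasibility.

\begin{proposition}[Counting implicit equalities]
\label{prop:orthant}
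Let $K=\R_+^m$ and $F(s)=-\sum_i\log s_i$. Let $I_p$ be the set of indices at which every feasible slack vanishes, and $I_d$ the set at which every dual feasible multiplier vanishes. Then
\[
 \frac{\|u_k\|_W^2}{2\beta\mu k}\to|I_p|+|I_d|.
\]
The limits of $y_k/\sqrt k$ and $s_k/\sqrt k$ have supports $I_p$ and $I_d$, respectively.
\end{proposition}

\emph{Proof.} If a root exists, both sets are empty and $u_k$ converges. Otherwise take $(h,d)$ from Proposition~\ref{prop:limit} and put $z=-Ah$. By linear programming duality, $i\in I_p$ exactly when some $(h',d')\in\Cc$ has $d_i'>0$, and $i\in I_d$ exactly when one has $(-Ah')_i>0$. Since $(h,d)$ is maximal, $d$ and $z$ have supports $I_p$ and $I_d$.

Apply Proposition~\ref{prop:estimates}(c) at $\hat u(t)$ and multiply by $\sqrt t$. Using $\hat s_i\hat y_i=\mu$ and \eqref{eq:track},
\[
 \tfrac12\|w\|_W^2
 =\beta\mu\lim_{t\to\infty}\Bigl(\sum_{i\in I_d}\frac{z_i\sqrt t}{\hat s_i}+\sum_{i\in I_p}\frac{d_i\sqrt t}{\hat y_i}\Bigr)
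 =\beta\mu\bigl(|I_p|+|I_d|\bigr).
\]
\hfill$\square$

Now let $K$ be the cone of positive semidefinite $\nu\times\nu$ matrices, with $F=-\log\det$. Let $r$ be the largest rank of a feasible slack, and $r_*$ the largest rank of a certificate $d$. Constraints that are not strictly feasible have \emph{singularity degree one} if a single facial reduction step suffices, that is, if $r+r_*=\nu$~\cite{sturm,dw}.

\begin{proposition}[Semidefinite constraints]
\label{prop:sdp}
Suppose the dual is strictly feasible and the primal is not. There are rational $a_1,\dots,a_\nu\in[0,1]$, depending only on the constraints, such that the ordered eigenvalues of $s_k$ are asymptotic to $c_ik^{-a_i/2}$ with $c_i>0$. Exactly $r$ of the $a_i$ equal $0$, exactly $r_*$ equal $1$, and $\lambda=\sum_ia_i$. Hence
\[
 \begin{cases}
 r_*=\lambda=\nu-r,&\text{at singularity degree one},\\
 r_*<\lambda<\nu-r,&\text{otherwise}.
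 \end{cases}
\]
\end{proposition}

\emph{Proof.} The ordered eigenvalues of $\hat s(t)$ are positive and semialgebraic, so they have the stated form. Relation \eqref{eq:track} transfers this to $s_k$. Since $\hat s\to s_\infty$ and $\mu\hat s^{-1}/\sqrt t\to d$, the exponents lie in $[0,1]$. The numbers of zeros and ones are the ranks of $s_\infty$ and $d$, which are maximal by Propositions~\ref{prop:lambda} and~\ref{prop:limit}. The sum is $\lambda$ by \eqref{eq:Fgrowth}. By \eqref{eq:maximal}, the curves from two runs with the same constraints bound each other up to constants, so their exponents agree. \hfill$\square$

The final alternative is the counterpart, for splitting iterates, of the eigenvalue criterion in~\cite{sww2}.

\subsection{Is the limit the facially reduced central point?}

In the setting of Proposition~\ref{prop:sdp}, let the columns of $V$ be an orthonormal basis for the range of $s_\infty$. Facial reduction would replace $F$ by $-\log\det(V^\top sV)$, which has degree $r$.

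Put $S=V^\top s_\infty V$. By \eqref{eq:gap}, the semialgebraic curve $V^\top\hat yV$ is bounded. Its limit $Y$ satisfies
\[
 \ip SY=(\nu-\lambda)\mu,\qquad Y\succeq\mu S^{-1},
\]
where the inequality follows from $V^\top\hat s^{-1}V\succeq(V^\top\hat sV)^{-1}$. Thus the reduced complementarity relation $Y=\mu S^{-1}$ holds exactly when $\nu-\lambda=r$, that is, exactly at singularity degree one. In that case \eqref{eq:gap} is the optimality condition for the reduced barrier problem, and $x_\infty$ is its central point.

At higher singularity degree the two points can differ. For $\nu\ge3$, consider a chain of constraints of the type introduced by Sturm~\cite{sturm}:
\[
 \min\ s_{11}\quad\text{subject to}\quad s\succeq0,\quad s_{\nu\nu}=0,\quad
 s_{ii}=s_{1,i+1}\quad(2\le i<\nu).
\]
Let $x$ be linear coordinates on the subspace defined by the equalities, so that $b=0$. The feasible slacks are the nonnegative multiples of $e_1e_1^\top$. The multiplier $e_1e_1^\top$ is dual feasible and $h=0$ throughout $\Cc$, so the dual is strictly feasible.

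A bounded $s\succeq0$ that violates the equalities by $O(\varepsilon)$ has $s_{ii}=O(\varepsilon^{2^{i-\nu}})$ for $i\ge2$. This follows by backward induction from $s_{1,i+1}^2\le s_{11}s_{i+1,i+1}$. Hadamard's inequality then gives $\det s=O(\varepsilon^{2-2^{2-\nu}})$. To attain this order, take $s_{11}=\nu$, $s_{ii}=\varepsilon^{2^{i-\nu}}$ for $i\ge2$, $s_{1,i+1}=s_{ii}$ for $2\le i<\nu$, and all other entries above the diagonal zero. The Schur complement of the trailing diagonal block equals $2$.

Equation \eqref{eq:lambda}, and \eqref{eq:gap} at $x=0$, now give
\[
 \lambda=2-2^{2-\nu},\qquad
 s_\infty=\bigl(\nu-2+2^{2-\nu}\bigr)\mu\,e_1e_1^\top.
\]
For $\nu=3$, ordinary barrier splitting has $\|v_k\|_R^2\sim3\mu k$ and $(s_k)_{11}\to\tfrac32\mu$, for all metrics and starting points. The facially reduced central point has $s_{11}=\mu$. Since the optimal value is zero, the example also attains the objective bound $(\nu-\lambda)\mu$.

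\subsection{Does the escape mask infeasibility?}

Let $u_k^0$ be the orbit of projection splitting, with the same metrics, $\beta$ and starting point. Its slack and multiplier lie in $K$ and $K^*$ and are orthogonal. Comparing the two orbits in \eqref{eq:identity}, we therefore have $\ip{\delta s}{\delta y}\le\nu\mu$. Summing gives
\[
 \|u_k-u_k^0\|_W^2\le2\beta\nu\mu k.
\]
This estimate does not use feasibility. The two methods thus have the same linear drift $\lim u_k/k$, which is the quantity used to certify infeasibility in~\cite{banjac}. The barrier leaves that signal intact and reports the loss of strict feasibility on the smaller scale $\sqrt k$.

\section{Conclusion}

On a primal and dual feasible problem with no central path, barrier splitting diverges at the rate $\sqrt k$. For semialgebraic barriers, all orbits merge with one curve, whose direction is a maximal facial reduction certificate. If the dual is strictly feasible, the primal iterates still converge, and their limit lies on the central path of a renormalised barrier. The degree lost in this renormalisation is exactly the growth constant $\lambda$ of the Moreau slack.

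These results are asymptotic, and we have not bounded the number of iterations needed to read off a face reliably. We have also not classified weakly infeasible problems. Outside the orthant, it remains to interpret the growth constant when both the primal and the dual lack strict feasibility.

\begingroup
\small
\begin{thebibliography}{99}

\bibitem{source} G.~Berk Pereira and P.~J. Goulart, ``A unified view of operator splitting and interior-point methods,'' arXiv:2611.31084, 2026.

\bibitem{abip} T.~Lin, S.~Ma, Y.~Ye, and S.~Zhang, ``An ADMM-based interior-point method for large-scale linear programming,'' \emph{Optim. Methods Softw.}, vol.~36, 2021.

\bibitem{zhou} Y.~Zhou, S.~Cipolla, and P.~T. Vuong, ``A barrier primal dual hybrid gradient method for solving linear programming problems,'' arXiv:2608.26667, 2026.

\bibitem{dw} D.~Drusvyatskiy and H.~Wolkowicz, ``The many faces of degeneracy in conic optimization,'' \emph{Found. Trends Optim.}, vol.~3, 2017.

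\bibitem{bw} J.~M. Borwein and H.~Wolkowicz, ``Regularizing the abstract convex program,'' \emph{J. Math. Anal. Appl.}, vol.~83, 1981.

\bibitem{banjac} G.~Banjac, P.~Goulart, B.~Stellato, and S.~Boyd, ``Infeasibility detection in the alternating direction method of multipliers for convex optimization,'' \emph{J. Optim. Theory Appl.}, vol.~183, 2019.

\bibitem{lry} Y.~Liu, E.~K. Ryu, and W.~Yin, ``A new use of Douglas--Rachford splitting for identifying infeasible, unbounded, and pathological conic programs,'' \emph{Math. Program.}, vol.~177, 2019.

\bibitem{pfa} F.~Permenter, H.~A. Friberg, and E.~D. Andersen, ``Solving conic optimization problems via self-dual embedding and facial reduction: A unified approach,'' \emph{SIAM J. Optim.}, vol.~27, 2017.

\bibitem{lmt} B.~F. Louren\c co, M.~Muramatsu, and T.~Tsuchiya, ``Facial reduction and partial polyhedrality,'' \emph{SIAM J. Optim.}, vol.~28, 2018.

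\bibitem{sww1} S.~Sremac, H.~J. Woerdeman, and H.~Wolkowicz, ``Complete facial reduction in one step for spectrahedra,'' arXiv:1710.07410, 2017.

\bibitem{sww2} S.~Sremac, H.~J. Woerdeman, and H.~Wolkowicz, ``Error bounds and singularity degree in semidefinite programming,'' \emph{SIAM J. Optim.}, vol.~31, 2021.

\bibitem{cso} M.~Cummins, M.~Santamaria, and B.~O'Donoghue, ``Strongly monotone central path equations for quadratic cone programs,'' arXiv:2611.18403, 2026.

\bibitem{bk} T.~Bewley and E.~Kohlberg, ``The asymptotic solution of a recursion equation occurring in stochastic games,'' \emph{Math. Oper. Res.}, vol.~1, 1976.

\bibitem{vddm} L.~van den Dries and C.~Miller, ``Geometric categories and o-minimal structures,'' \emph{Duke Math. J.}, vol.~84, 1996.

\bibitem{nn} Y.~Nesterov and A.~Nemirovskii, \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\bibitem{nesterov} Y.~Nesterov, \emph{Lectures on Convex Optimization}, 2nd~ed. Springer, 2018.

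\bibitem{rw} R.~T. Rockafellar and R.~J.-B. Wets, \emph{Variational Analysis}. Springer, 1998.

\bibitem{sturm} J.~F. Sturm, ``Error bounds for linear matrix inequalities,'' \emph{SIAM J. Optim.}, vol.~10, 2000.

\end{thebibliography}
\endgroup

\end{document}
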